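\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\tridiag}{tridiag}

\title{\bf Sharp finite termination of the generalized Newton method for absolute value equations beyond $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
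{\bf Abstract:} Tang, Zheng, Chen, Yu and Han proved that the generalized Newton method (GNM) solves $Ax-|x|=b$ within $2n+2$ iterations when $A-I$ is an $M$-matrix, and Guo lowered the bound to $n+2$. We remove the sign restrictions on $A$ and determine the exact bound. GNM finds the solution within $n+1$ iterations, from every initial point, whenever $\rho(|(A-T)^{-1}|)<\frac12$ for some diagonal matrix $T$ with $|T|\le I$. This condition contains the $M$-matrix case, the inverse nonnegative case and the case $\|A^{-1}\|_\infty<\frac12$. It also holds whenever $A-I$ is an $H$-matrix with positive diagonal. The bound $n+1$ is attained for almost every admissible matrix, and the constant $\frac12$ cannot be increased. We also show that the Newton-min method solves every linear complementarity problem whose matrix is an $H$-matrix with positive diagonal in at most $n+1$ linear solves.
\end{quote}

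\section{Introduction}
We study the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
with data $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value being taken entry by entry. The problem is equivalent to the linear complementarity problem (LCP) and is NP-hard in general \cite{mang2007,mame2006}.

A standard solver for \eqref{eq:ave} is the generalized Newton method (GNM) of Mangasarian \cite{mang2009}. It solves one linear system per iteration and uses no line search. It converges if $\|A^{-1}\|<\frac14$ \cite{mang2009}, and more generally if $\|A^{-1}\|_p<\frac13$ for some $p$-norm \cite{crfp2016,gbrs2015}. It may cycle even when the solution is unique \cite{begi2012,gbrs2015}.

Iteration bounds that are linear in $n$ come from two lines of work. The first uses monotonicity of the iterates, following Brugnano and Casulli \cite{brca2008}. Tang, Zheng, Chen, Yu and Han \cite{tang2022} obtained the bound $2n+2$ when $A-I$ is an $M$-matrix, and also in a related singular case. Guo \cite{guo2024} improved the bound to $n+2$ in the first case and to $n+1$ in the second. Hlad\'ik \cite{hladik2023} assumed only that $A-I$ and $A+I$ have nonnegative inverses, and obtained $n$ iterations after a prescribed initial linear solve.

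The second line assumes that $A^{-1}$ is small. Building on \cite{gbrs2015}, Radons and Rump \cite{raru2022} give the bound $n+1$ in each of the following cases:
\begin{equation}\label{eq:rr}
\begin{array}{l}
\|A^{-1}\|_\infty<\frac12;\\[2pt]
\|A^{-1}\|_\infty\le\frac12\ \text{ and $A^{-1}$ is irreducible};\\[2pt]
\|A^{-1}\|_\infty\le\frac23\ \text{ and $A^{-1}$ is strictly diagonally dominant by rows}.
\end{array}
\end{equation}
They also consider a class of tridiagonal $A^{-1}$. Under the weaker condition $\|A^{-1}\|_\infty\le r<1$, Chen and Xia \cite{chxi2026} recently proved a linear bound, with a constant depending on $r$, for a different method that changes one sign at a time.

In this paper we prove the bound $n+1$ under a condition that requires neither a sign pattern nor a small inverse. Its simplest form is
\begin{equation}\label{eq:simple}
\rho\bigl(|(A-T)^{-1}|\bigr)<\tfrac12\quad\text{for some diagonal $T$ with $|T|\le I$}.
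\end{equation}
The matrix $T$ occurs only in the analysis, and GNM itself is unchanged. Our results are as follows.
\begin{itemize}
\item GNM terminates within $n+1$ iterations from every initial point (Theorem~\ref{thm:main}). The hypotheses cover the nonsingular case of \cite{tang2022,guo2024}, the class of \cite{hladik2023}, and all of \eqref{eq:rr}. They also cover every $A$ such that $A-I$ is an $H$-matrix with positive diagonal, and every $A$ with $|a_{ii}|>1+\sum_{j\ne i}|a_{ij}|$ for all $i$ (Corollary~\ref{cor:classes}). In the singular case we keep Guo's bound and enlarge the class of matrices.
\item For almost every matrix in the nonsingular class, and for every initial point, some right-hand side requires exactly $n+1$ iterations (Theorem~\ref{thm:lower}).
\item The constant $\frac12$ in \eqref{eq:simple} is optimal for each choice $T=tI$ with $t\in[-1,1]$ (Theorem~\ref{thm:cycle}).
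\item The matrix property behind the proof is necessary and sufficient for convergence when the signs may be read from older iterates (Theorem~\ref{thm:memory}).
\end{itemize}
We do not claim to subsume the $p$-norm conditions or the tridiagonal class mentioned above.

The proof shows that every iteration fixes one more sign permanently. This counting scheme is used in \cite{gbrs2015,raru2022}, and it is also known for decomposable unique sink orientations \cite{wewi2022}. In \cite{raru2022} the fixed sign is located at a largest entry of $|A^{-1}b|$. Our new step proves that a fixed sign exists without locating it. If every component could vanish for some choice of the Newton matrix, then the widths of the ranges of the components would satisfy a contraction inequality. An oscillation inequality of a related kind is applied to single sign changes in \cite{chxi2026}.

Section~\ref{sec:pre} collects the tools and the assumptions. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

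\textbf{Notation.} Inequalities and absolute values of vectors and matrices are entrywise. We write $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the vector of ones. We put $\cD(x)=\diag(\sign(x))$, where $\sign(0)=0$, and
$$
\Omega=\{D=\diag(d_1,\dots,d_n):\ -1\le d_i\le1\ \text{for all } i\}.
$$
When $b$ is fixed and $A-D$ is nonsingular, $x(D)$ stands for $(A-D)^{-1}b$. The length of a compact interval $X$ is $\wid X$, and $YX=\{yx: y\in Y,\ x\in X\}$.

\section{Preliminaries}\label{sec:pre}
A $Z$-matrix is a square matrix with nonpositive off-diagonal entries. By an $M$-matrix we mean a nonsingular $Z$-matrix with nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, and $A$ is an $H$-matrix if $\langle A\rangle$ is an $M$-matrix. We use the Perron--Frobenius theorem and the following standard facts.

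\begin{Lemma}[\cite{bepl1994,neum1990}]\label{lem:std}
\begin{enumerate}
\item[(1)] A $Z$-matrix $K$ is an $M$-matrix if and only if $Ku>0$ for some $u>0$. In that case the diagonal of $K$ is positive and every $Z$-matrix $K'\ge K$ is an $M$-matrix. If $K$ is also irreducible, then $K^{-1}>0$.
\item[(2)] For $B\ge0$, the matrix $I-B$ is an $M$-matrix if and only if $\rho(B)<1$.
\item[(3)] If $B$ is irreducible, $0\le B'\le B$ and $B'\ne B$, then $\rho(B')<\rho(B)$.
\item[(4)] An $H$-matrix $H$ is nonsingular and satisfies $|H^{-1}|\le\langle H\rangle^{-1}$.
\end{enumerate}
\end{Lemma}

We also need an elementary fact of interval arithmetic.

\begin{Lemma}\label{lem:wid}
If the compact intervals $X$ and $Y$ both contain $0$, then $\wid(YX)\le\wid Y\cdot\wid X$. If equality holds and $0$ is interior to $Y$, then $0$ is an endpoint of $X$.
\end{Lemma}
\begin{proof}
Let $X=[-\alpha,\beta]$ and $Y=[-p,q]$. Then $YX=[-\max\{p\beta,q\alpha\},\max\{p\alpha,q\beta\}]$, so
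$$
\wid Y\cdot\wid X-\wid(YX)=\min\{p\beta,q\alpha\}+\min\{p\alpha,q\beta\}.
$$
Both claims follow.
\end{proof}

Let $T=\diag(t_1,\dots,t_n)\in\Omega$ be such that $C=(c_{ij})=(A-T)^{-1}$ exists. Define the $Z$-matrix $K_T$ by
\begin{equation}\label{eq:K}
(K_T)_{jj}=\gamma_j:=\bigl[1-c_{jj}(1-t_j)\bigr]\bigl[1+c_{jj}(1+t_j)\bigr],\qquad
(K_T)_{ij}=-2|c_{ij}|\quad(i\ne j).
\end{equation}
We consider two assumptions:
\begin{subequations}
\begin{align}
&\text{$K_T$ is an $M$-matrix for some $T\in\Omega$;}\label{eq:a}\\
&\text{$(A+I)^{-1}$ is nonnegative and irreducible, and $v^\top(A-I)=0$ for some $v>0$.}\label{eq:b}
\end{align}
\end{subequations}

\begin{Remark}\label{rem:source}
The first assumption of \cite{tang2022} is that $A-I$ is an $M$-matrix. Corollary~\ref{cor:classes} shows that it implies \eqref{eq:simple}, which in turn implies \eqref{eq:a}.

The second assumption of \cite{tang2022} is that the null space of $A^\top-I$ is spanned by some $v>0$, and that $A-I+E$ is an $M$-matrix for every nonzero diagonal $E\ge0$. This forces $A$ to be irreducible. Otherwise a block triangular form of $A-I$ would have a singular diagonal block, and an $E$ supported outside that block would leave $A-I+E$ singular. Taking $E=2I$ now gives $(A+I)^{-1}>0$, so \eqref{eq:b} holds.
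\end{Remark}

Assumption \eqref{eq:a} will be used only through the following property.

\begin{Definition}
The matrix $A$ is \emph{regular} if $A-D$ is nonsingular for all $D\in\Omega$. It is \emph{sign-anchored} if it is regular and, for every $b\ne0$, there is an index $i$ such that $x_i(D)\ne0$ for all $D\in\Omega$.
\end{Definition}

If $A$ is regular, then AVE~\eqref{eq:ave} has at most one solution. Indeed, as in \cite{tang2022}, two solutions satisfy $|x|-|y|=Q(x-y)$ for some $Q\in\Omega$, and hence $(A-Q)(x-y)=0$.

\begin{Algorithm}[GNM \cite{mang2009}]\label{alg:gnm}
Choose $x^0\in\R^n$ and compute
\begin{equation}\label{eq:gnm}
x^{k+1}=[A-\cD(x^k)]^{-1}b,\qquad k=0,1,2,\dots.
\end{equation}
\end{Algorithm}

Every linear solve counts as an iteration, including the first one. Thus termination within $N$ iterations means that $x^N$ solves \eqref{eq:ave}. Our proof also applies to the following variant, which allows any treatment of zero entries and allows outdated signs.

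\begin{Algorithm}[GNM with memory $m\ge1$]\label{alg:mem}
Choose $D_0,\dots,D_{m-1}\in\Omega$, and put $x^{k+1}=x(D_k)$ for $k\ge0$. For $k\ge m$ and each $i$, the $i$th diagonal entry of $D_k$ is any $d\in[-1,1]$ such that $d\,x_i^\ell=|x_i^\ell|$ for some $\ell\in\{k-m+1,\dots,k\}$. The index $\ell$ may depend on $i$ and $k$.
\end{Algorithm}

Algorithm~\ref{alg:gnm} is an instance of Algorithm~\ref{alg:mem} with $m=1$.

\section{Main Results}\label{sec:main}
We begin with the width argument.

\begin{Lemma}\label{lem:key}
If $A$ satisfies \eqref{eq:a}, then $A$ is sign-anchored.
\end{Lemma}
\begin{proof}
For $d\in[-1,1]$ put $\pi_j(d)=1-c_{jj}(d-t_j)$. This affine function satisfies $\pi_j(t_j)=1$ and $\pi_j(1)\pi_j(-1)=\gamma_j>0$, so it is positive on $[-1,1]$. The function
$$
g_j(d)=\frac{d-t_j}{\pi_j(d)}
$$
has derivative $\pi_j(d)^{-2}>0$, vanishes at $t_j$, and satisfies $g_j(1)-g_j(-1)=2/\gamma_j$. Hence $Y_j=g_j([-1,1])$ is an interval of width $2/\gamma_j$ that contains $0$.

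For $D\in\Omega$, the system $(A-D)x=b$ is equivalent to $x=Cb+C(D-T)x$. In the variables $z_j=\pi_j(d_j)x_j$ it reads
\begin{equation}\label{eq:z}
z_i=(Cb)_i+\sum_{j\ne i}c_{ij}\,g_j(d_j)\,z_j,\qquad i=1,\dots,n.
\end{equation}
We note that a vector $w\ge0$ must vanish if
\begin{equation}\label{eq:w}
w_i\le\sum_{j\ne i}|c_{ij}|\,\frac{2}{\gamma_j}\,w_j,\qquad i=1,\dots,n.
\end{equation}
Indeed, \eqref{eq:w} says that $K_Ty\le0$ for $y_j=w_j/\gamma_j$, and $K_T^{-1}\ge0$ gives $y\le0$.

If $(A-D)x=0$, then \eqref{eq:z} shows that $w=|z|$ satisfies \eqref{eq:w}. So $x=0$, and $A$ is regular.

Now let $b$ be such that each component $x_j(\cdot)$ vanishes somewhere on $\Omega$. We must show that $b=0$. Let $Z_j$ be the range of the continuous function $D\mapsto\pi_j(d_j)x_j(D)$ on $\Omega$. It is a compact interval containing $0$. By \eqref{eq:z},
$$
Z_i\subseteq(Cb)_i+\sum_{j\ne i}c_{ij}\,Y_jZ_j .
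$$
Taking widths and using Lemma~\ref{lem:wid}, we see that $w_j=\wid Z_j$ satisfies \eqref{eq:w}. Therefore $Z_j=\{0\}$ for all $j$. Thus $x(D)=0$ on $\Omega$, and $b=0$.
\end{proof}

The same argument handles equality in \eqref{eq:simple} when $T$ is interior to $\Omega$. With $T=0$, the next lemma covers the second case of \eqref{eq:rr}.

\begin{Lemma}\label{lem:boundary}
Let $T\in\Omega$ satisfy $|t_j|<1$ for all $j$. If $C=(A-T)^{-1}$ is irreducible and $\rho(|C|)\le\frac12$, then $A$ is sign-anchored.
\end{Lemma}
\begin{proof}
For $D\in\Omega$ we have $\rho(C(D-T))\le(1+\max_j|t_j|)\rho(|C|)<1$, so $A$ is regular.

Suppose that $b\ne0$ and that the range $X_j$ of $x_j(\cdot)$ on $\Omega$ contains $0$ for every $j$. Put $Y_j=[-1-t_j,1-t_j]$, $w_j=\wid X_j$ and $\omega_j=\wid(Y_jX_j)$. Then $w\neq0$, and
\begin{equation}\label{eq:incl}
X_i\subseteq(Cb)_i+\sum_jc_{ij}Y_jX_j .
\end{equation}
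Hence $w\le|C|\omega\le2|C|w$. Multiplying by a positive left Perron vector of $|C|$ shows that $w=|C|\omega$ and $\omega=2w$. Irreducibility then gives $w>0$. So \eqref{eq:incl} is an equality of intervals, and $0$ is an endpoint of every $X_j$ by Lemma~\ref{lem:wid}.

Fix $D\in\Omega$ with $x_1(D)=0$. Suppose that $x_i(D)$ is an endpoint of $X_i$ and that $c_{ij}\ne0$. Equality in \eqref{eq:incl} forces $(d_j-t_j)x_j(D)$ to be an endpoint of $Y_jX_j$. Since $0$ is interior to $Y_j$, this means that $x_j(D)$ is the nonzero endpoint of $X_j$. Apply this implication along a closed walk from $1$ to $1$ in the directed graph of $C$. It yields $x_1(D)\ne0$, a contradiction.
\end{proof}

A \emph{face} of $\Omega$ is a set $F=\{D\in\Omega: d_j=\sigma_j\text{ for }j\in J\}$, where $J\subseteq\{1,\dots,n\}$ and $\sigma_j\in\{-1,1\}$. We call $J$ its set of fixed indices. The anchoring property passes to all faces.

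\begin{Lemma}\label{lem:face}
Let $A$ be sign-anchored, let $b\in\R^n$, and let $F$ be a face with set of fixed indices $J$. Then $x(\cdot)$ is constant on $F$, or there are $i\notin J$ and $\sigma\in\{-1,1\}$ such that $\sigma x_i(D)>0$ for all $D\in F$.
\end{Lemma}
\begin{proof}
Pick $\bar D\in F$. Put $u_j=x_j(\bar D)$ for $j\in J$ and $u_j=0$ for $j\notin J$, and let $b'=b-(A-\bar D)u$. For $D\in F$ we have $Du=\bar Du$, and therefore
$$
(A-D)^{-1}b'=x(D)-u .
$$
If $b'=0$, then $x(\cdot)=u$ on $F$. If $b'\ne0$, the definition applied to $b'$ gives an index $i$ with $x_i(D)\ne u_i$ for all $D\in F$. Taking $D=\bar D$ shows that $i\notin J$, so $u_i=0$. The continuous function $x_i(\cdot)$ thus has no zero on the convex set $F$, and its sign is constant there.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{thm:main}
\begin{enumerate}
\item[(1)] Let $A$ be sign-anchored, as is the case under \eqref{eq:a}. Then for all $b,x^0\in\R^n$, GNM~\eqref{eq:gnm} is well defined and reaches the unique solution of AVE~\eqref{eq:ave} within $n+1$ iterations. More generally, in every run of Algorithm~\ref{alg:mem}, $x^k$ is this solution for all $k\ge nm+1$.
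\item[(2)] Let $A$ satisfy \eqref{eq:b}, and let $v^\top b\le0$ and $\cD(x^0)\ne I$. Then GNM~\eqref{eq:gnm} is well defined and reaches a solution of AVE~\eqref{eq:ave} within $n+1$ iterations.
\end{enumerate}
\end{Theorem}
\begin{proof}
(1) Consider a run of Algorithm~\ref{alg:mem}, which is well defined because $A$ is regular. We construct faces $F_0,\dots,F_n$ with two properties:
\begin{itemize}
\item $D_k\in F_r$ for all $k\ge rm$;
\item $F_r$ has $r$ fixed indices, or $x(\cdot)$ is constant on $F_r$.
\end{itemize}
Take $F_0=\Omega$, and suppose that $F_r$ has been constructed for some $r<n$. If $x(\cdot)$ is constant on $F_r$, put $F_{r+1}=F_r$. Otherwise Lemma~\ref{lem:face} provides an index $i$ that is not fixed and a sign $\sigma$ such that
$$
\sigma x_i^\ell=\sigma x_i(D_{\ell-1})>0\qquad\text{for all }\ell\ge rm+1 .
$$
If $k\ge(r+1)m$, then every iterate available for choosing $D_k$ has index $\ell\ge k-m+1\ge rm+1$. The $i$th diagonal entry of $D_k$ is therefore $\sigma$, and we may put $F_{r+1}=\{D\in F_r:d_i=\sigma\}$.

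A face with $n$ fixed indices is a single point. So in either case $x(\cdot)$ has a constant value $\bar x$ on $F_n$, and $x^k=\bar x$ for all $k\ge nm+1$. For $k=(n+1)m$ the selection rule gives $D_k\bar x=|\bar x|$, while $(A-D_k)\bar x=b$. Hence $\bar x$ solves \eqref{eq:ave}. It is the only solution because $A$ is regular.

(2) We use the monotonicity argument of \cite{brca2008,tang2022}, with the count sharpened as in \cite{guo2024}. The only addition is that $A$ need not be a $Z$-matrix.

Let $C=(A+I)^{-1}$. From $2v^\top C=v^\top$ we get $\rho(2C)=1$. For $D\in\Omega\setminus\{I\}$ we have $0\le C(D+I)\le2C$ and $C(D+I)\ne2C$. Thus $\rho(C(D+I))<1$ by Lemma~\ref{lem:std}(3), and
\begin{equation}\label{eq:inv}
(A-D)^{-1}=[I-C(D+I)]^{-1}C\ge C\ge0 .
\end{equation}
Write $D_k=\cD(x^k)$. If $D_k\ne I$, then $x^{k+1}$ exists and $v^\top(I-D_k)x^{k+1}=v^\top b\le0$. This excludes $x^{k+1}>0$, so $D_{k+1}\ne I$. By induction GNM is well defined.

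For $k\ge1$,
$$
(A-D_k)(x^{k+1}-x^k)=|x^k|-D_{k-1}x^k\ge0,
$$
so $x^{k+1}\ge x^k$ by \eqref{eq:inv}. The sets $P_k=\{i:x_i^k>0\}$, $k\ge1$, thus form an increasing chain of proper subsets of $\{1,\dots,n\}$. Hence $P_k=P_{k+1}$ for some $k\le n$. For $i\notin P_k$ we then have $x_i^k\le x_i^{k+1}\le0$. It follows that $D_kx^{k+1}=|x^{k+1}|$. So $x^{k+1}$ solves \eqref{eq:ave}, and all later iterates equal $x^{k+1}$.
\end{proof}

The next result gives explicit classes to which the theorem applies.

\begin{Corollary}\label{cor:classes}
Each of the following conditions implies \eqref{eq:a}, and hence termination of GNM within $n+1$ iterations for all $b$ and $x^0$.
\begin{enumerate}
\item[(1)] $\rho(|(A-T)^{-1}|)<\frac12$ for some $T\in\Omega$.
\item[(2)] $\langle A\rangle-I$ is an $M$-matrix. This holds if $A-I$ is an $H$-matrix with positive diagonal, and also if $|a_{ii}|>1+\sum_{j\ne i}|a_{ij}|$ for all $i$.
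\item[(3)] $(A-I)^{-1}\ge0$ and $(A+I)^{-1}\ge0$.
\item[(4)] $C=A^{-1}$ satisfies $c_{ii}^2+2\sum_{j\ne i}|c_{ij}|<1$ for all $i$.
\end{enumerate}
Conditions (2) and (3) are special cases of (1). The first and third cases of \eqref{eq:rr} are special cases of (4).
\end{Corollary}
\begin{proof}
(1) The matrix $I-2|C|$ is an $M$-matrix, so $|c_{jj}|<\frac12$. One factor of $\gamma_j$ in \eqref{eq:K} is at least $1$, and the other is at least $1-2|c_{jj}|>0$. Hence $K_T\ge I-2|C|$, and Lemma~\ref{lem:std}(1) applies.

(2) Take $t_j=-\sign(a_{jj})$. Then $\langle A-T\rangle=\langle A\rangle+I$ is an $M$-matrix. Choose $u>0$ with $(\langle A\rangle-I)u>0$, that is, $(\langle A\rangle+I)u>2u$. By Lemma~\ref{lem:std}(4),
$$
2|(A-T)^{-1}|u\le2(\langle A\rangle+I)^{-1}u<u,
$$
which gives (1).

(3) Take $T=-I$. Then $C\ge0$, and the $Z$-matrix $I-2C=C(A-I)$ has the inverse $I+2(A-I)^{-1}\ge0$. So $\rho(2C)<1$, which gives (1).

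(4) With $T=0$ the hypothesis says that $K_0\mathbf 1>0$.

Finally, let $C=A^{-1}$ and $r_i=\sum_{j\ne i}|c_{ij}|$. In the first case of \eqref{eq:rr}, $c_{ii}^2+2r_i\le2(|c_{ii}|+r_i)<1$. In the third case, $r_i<\frac13$ and $c_{ii}^2+2r_i\le(\frac23-r_i)^2+2r_i<\frac79$.
\end{proof}

The theorem also applies to the LCP
$$
w=Mz+q,\qquad z\ge0,\quad w\ge0,\quad z^\top w=0 .
$$
Given an index set $S_k$, the Newton-min method, also called the primal-dual active set method, solves $w=Mz+q$ with $w_i=0$ for $i\in S_k$ and $z_i=0$ for $i\notin S_k$. It then puts $S_{k+1}=\{i:z_i>w_i\}$. A linear iteration bound is known for $M$-matrices, while cycling can occur for $P$-matrices; see \cite{begi2012} and the references there. Convergence is also known under additional smallness conditions, for perturbed $M$-matrices and for diagonally dominant systems \cite{hik2002,itku2007}. We are not aware of an earlier proof for the whole class below.

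\begin{Corollary}\label{cor:lcp}
If $M$ is an $H$-matrix with positive diagonal, then the Newton-min method solves the LCP in at most $n+1$ linear solves, for every $q$ and every $S_0$.
\end{Corollary}
\begin{proof}
Multiplying $M$ and $q$ by the same positive number changes neither the vectors $z$ nor the sets $S_k$. We may therefore assume that $I-M$ is nonsingular. Put $A=2(I-M)^{-1}-I$ and $b=-(A+I)q$. For $T=-I$ we have $C=\frac12(I-M)$ and $K_T=\langle M\rangle$, so \eqref{eq:a} holds.

Let $D_k$ have diagonal entries $1$ on $S_k$ and $-1$ elsewhere, and let $E_k=\frac12(I+D_k)$. With $x=z-w$, the constraints of the step say that $z=E_kx$ and $w=(E_k-I)x$. The equation $w=Mz+q$ becomes $[I-(I-M)E_k]x=-q$, which is $(A-D_k)x=b$. So the method is a run of Algorithm~\ref{alg:mem} with $m=1$. By Theorem~\ref{thm:main}, $x^{n+1}$ solves \eqref{eq:ave}. Hence $D_nx^{n+1}=|x^{n+1}|$, and the corresponding $z$ and $w$ are nonnegative.
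\end{proof}

We turn to optimality, starting with the number of iterations.

\begin{Theorem}\label{thm:lower}
Let $x^0\in\R^n$, and assume one of the following.
\begin{enumerate}
\item[(1)] $A$ is regular, and $(A-D)^{-1}$ has no zero entry whenever $D\in\Omega$ has integer entries.
\item[(2)] $A$ satisfies \eqref{eq:b}, $(A+I)^{-1}>0$, and $\cD(x^0)\ne\pm I$.
\end{enumerate}
Then there is a vector $b$, with $v^\top b<0$ in case (2), for which none of the GNM iterates $x^1,\dots,x^n$ solves AVE~\eqref{eq:ave}.
\end{Theorem}
\begin{proof}
Consider case (1). Put $D_0=\cD(x^0)$. For $k=1,\dots,n$ in turn, choose $s_k\in\{-1,1\}$ different from the $k$th diagonal entry of $D_{k-1}$, put $G^{(k)}=(A-D_{k-1})^{-1}$, and define
$$
D_k=\diag\bigl(s_1,\dots,s_k,\,-\sign G^{(k)}_{k+1,k},\dots,-\sign G^{(k)}_{n,k}\bigr).
$$
For $\varepsilon>0$ let $x^*_i=s_i\varepsilon^i$ and $b=Ax^*-|x^*|=(A-D_n)x^*$. We claim that for all sufficiently small $\varepsilon$,
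\begin{equation}\label{eq:claim}
\cD\bigl(x(D_{k-1})\bigr)=D_k,\qquad k=1,\dots,n.
\end{equation}

Fix $k$, and write $G=G^{(k)}$ and $D_{k-1}=\diag(d_1,\dots,d_n)$. Then
$$
y:=x(D_{k-1})=x^*-Gr,\qquad r_i=(1-d_is_i)\varepsilon^i .
$$
Here $r_i=0$ for $i<k$, and $1-d_ks_k>0$. Consequently
$$
y_i=\begin{cases}
s_i\varepsilon^i+O(\varepsilon^k),& i<k,\\
s_k\bigl[1-(s_k-d_k)G_{kk}\bigr]\varepsilon^k+O(\varepsilon^{k+1}),& i=k,\\
-(1-d_ks_k)G_{ik}\,\varepsilon^k+O(\varepsilon^{k+1}),& i>k.
\end{cases}
$$
Let $D'$ be obtained from $D_{k-1}$ by replacing $d_k$ with $s_k$. The bracket above equals $\det(A-D')/\det(A-D_{k-1})$. It is positive because $\det(A-D)$ has no zero on the convex set $\Omega$. This proves \eqref{eq:claim}.

By induction, $x^k=x(D_{k-1})$ and $\cD(x^k)=D_k$ for $k=1,\dots,n$. The residual $Ax^k-|x^k|-b=(D_{k-1}-D_k)x^k$ has a nonzero $k$th entry, so $x^k$ is not a solution.

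In case (2), renumber the indices so that the first diagonal entry of $D_0$ is not $-1$, and choose $s_1=-1$. All the matrices $D_k$ and $D'$ then lie in the convex set $\Omega\setminus\{I\}$. On this set $(A-D)^{-1}$ exists and is positive by \eqref{eq:inv}, so the same proof applies. Moreover $v^\top b=v^\top(x^*-|x^*|)<0$.
\end{proof}

\begin{Remark}
The matrices satisfying \eqref{eq:a} form an open set, by Lemma~\ref{lem:std}(1). The requirement of no zero entries excludes only the zeros of finitely many cofactors, each of which is a nonzero polynomial in the entries of $A$. So the worst case is exactly $n+1$ for almost every such $A$ and every $x^0$. The same holds for \emph{every} irreducible $A$ such that $A-I$ is an $M$-matrix, since then $(A-D)^{-1}>0$ on $\Omega$. By Remark~\ref{rem:source}, the bound $n+1$ is also attained for every matrix in the singular class of \cite{tang2022}.
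\end{Remark}

Next we show that the constant in \eqref{eq:simple} cannot be increased. The construction interpolates between cyclic examples of the types used in \cite{gbrs2015} (for $t=0$) and in \cite{begi2012} (for $|t|=1$).

\begin{Theorem}\label{thm:cycle}
For every $t\in[-1,1]$ and every $\delta>0$ there exist a dimension $n$, a regular matrix $A$ with $\rho(|(A-tI)^{-1}|)<\frac12+\delta$, and vectors $b$ and $x^0$, such that AVE~\eqref{eq:ave} has a unique solution and GNM cycles.
\end{Theorem}
\begin{proof}
Replacing $A$ and $x^0$ by $-A$ and $-x^0$ negates all iterates, so we may assume that $t\ge0$. Choose $a$ with $\frac12<a<\min\{\frac23,\frac12+\delta\}$, and with $a(1+t)<1$ if $t<1$. Put $r=a(1-t)$ and $s=a(1+t)$. Then $0\le r<\frac23$ and $s/(1-r)>1$. Hence there is an odd $n\ge3$ for which $\tau=1+r+\dots+r^{n-2}$ satisfies $s\tau>1$.

Let $P$ be the cyclic shift, $(Px)_{i+1}=x_i$ with indices modulo $n$. Put $A=tI+a^{-1}P^\top$ and $b=a^{-1}\mathbf 1$. Then $(A-tI)^{-1}=aP\geq0$ has spectral radius $a$, and $(A-D)x=b$ is equivalent to
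\begin{equation}\label{eq:cyc}
x_{i+1}=1+a(d_i-t)x_i,\qquad i=1,\dots,n.
\end{equation}
The matrix $I-aP(D-tI)$ of this system has determinant $1-\prod_ia(d_i-t)$. If $t<1$, each factor of the product has modulus at most $s<1$. If $t=1$, the product is nonpositive because $n$ is odd. So $A$ is regular, and $(1-r)^{-1}\mathbf 1$ is the unique solution of \eqref{eq:ave}.

Take $x^0=(1,\dots,1,-1)^\top$. By \eqref{eq:cyc}, the next iterate $x$ satisfies $x_1=1-sx_n$ and $x_{i+1}=1+rx_i$ for $i<n$. Thus $x_n=\tau+r^{n-1}x_1$, and
$$
x_1=\frac{1-s\tau}{1+sr^{n-1}}<0,\qquad |x_1|\le\frac{s}{1-r}-1=\frac{2a-1}{1-r}<1 .
$$
It follows that $x_2,\dots,x_n>0$. The single negative entry has moved from position $n$ to position $1$. By cyclic symmetry it advances by one position in every iteration, so GNM cycles with period $n$.
\end{proof}

Finally, sign-anchoring is exactly the property required by Algorithm~\ref{alg:mem}. The statement is analogous to the theorem of Chazan and Miranker on chaotic relaxation \cite{chmi1969}.

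\begin{Theorem}\label{thm:memory}
For a regular matrix $A$, the following are equivalent.
\begin{enumerate}
\item[(1)] $A$ is sign-anchored.
\item[(2)] For all $b$ and $m$, in every run of Algorithm~\ref{alg:mem}, $x^k$ solves \eqref{eq:ave} for all $k\ge nm+1$.
\item[(3)] For all $b$, every run of Algorithm~\ref{alg:mem} with $m=n$ converges.
\end{enumerate}
\end{Theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (1) implies (2). Since there is at most one solution, (2) implies (3).

Suppose that (1) fails. Then there are $b\ne0$ and $E_1,\dots,E_n\in\Omega$ with $x_i(E_i)=0$ for all $i$. Let $D_0,D_1,\dots$ run periodically through $E_1,\dots,E_n$. For each $i$, any $n$ consecutive iterates include one whose $i$th entry is zero, and this entry makes every $d\in[-1,1]$ admissible. So we have a periodic run with $m=n$. If it converged, the vectors $x(E_i)$ would coincide and would therefore be zero. This contradicts $b\ne0$, so (3) fails.
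\end{proof}

The last proof uses outdated signs and the freedom at zero entries. It does not show that sign-anchoring is necessary for Algorithm~\ref{alg:gnm}.

\section{Numerical Examples}\label{sec:ex}
We give four examples, all calculated exactly. The first lies outside the earlier classes discussed in the introduction.

\begin{Example}
Let $A=\tridiag(1,3,1)\in\R^{n\times n}$ with $n\ge4$. The matrix $A-I$ is not a $Z$-matrix, and its inverse has a checkerboard sign pattern. Moreover
$$
\rho(A^{-1})=\frac1{3-2\cos\frac{\pi}{n+1}}>\frac23 ,
$$
so every induced norm of $A^{-1}$ exceeds $\frac23$. For $D\in\Omega$, the matrix $A-D$ is similar to an irreducible $M$-matrix through $\diag(1,-1,1,\dots)$. Hence $(A-D)^{-1}$ has no zero entry, and in particular $A^{-1}$ is not tridiagonal.

On the other hand, $\langle A\rangle-I=\tridiag(-1,2,-1)$ is an $M$-matrix. By Corollary~\ref{cor:classes} and Theorem~\ref{thm:lower}, the worst-case number of iterations is exactly $n+1$ for every initial point.
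\end{Example}

The second example attains the bound with explicit data.

\begin{Example}
Let $A$ have diagonal entries $2$, subdiagonal entries $-1$, and zeros elsewhere, so that $A-I$ is an $M$-matrix. Let $b_1=\frac12$ and $b_i=-2^{-i}$ for $i\ge2$. The solution is $x_i^*=2^{-i}$. Starting from $x^0=-\mathbf 1$, forward substitution gives, for $k=1,\dots,n$,
$$
x_i^k=2^{-i}\quad(i<k),\qquad x_k^k=\tfrac13\,2^{-k},\qquad x_i^k<0\quad(i>k).
$$
Hence $x^n\ne x^*$ and $x^{n+1}=x^*$.
\end{Example}

The third example shows that shifts other than $0$ and $\pm I$ are useful in \eqref{eq:simple}.

\begin{Example}
Let $n$ be even, let $P$ be the cyclic shift, and put $A=\frac12I+\frac94P$. For $T=\frac12I$ we have $\rho(|(A-T)^{-1}|)=\frac49$, so \eqref{eq:simple} holds. The matrix $A$ has the eigenvalues $\frac{11}4$ and $-\frac74$. Therefore $\rho(|(A-T)^{-1}|)\ge\frac47$ for each of $T=0$, $T=I$ and $T=-I$.
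\end{Example}

The last example concerns the singular case.

\begin{Example}
Let
$$
A=\begin{pmatrix}6&-6&1\\-6&13&-6\\1&-6&6\end{pmatrix},\qquad\text{so that}\qquad
(A+I)^{-1}=\frac1{120}\begin{pmatrix}31&18&11\\18&24&18\\11&18&31\end{pmatrix}.
$$
Assumption \eqref{eq:b} holds with $v=\mathbf 1$, although $A$ is not a $Z$-matrix. By Theorem~\ref{thm:main}, GNM needs at most four iterations if $b_1+b_2+b_3\le0$ and $\cD(x^0)\ne I$. By Theorem~\ref{thm:lower}, four are sometimes necessary.
\end{Example}

\section{Conclusions}\label{sec:con}
Termination of GNM in a linear number of steps does not depend on monotone iterates or on a small inverse. The method solves AVE~\eqref{eq:ave} within $n+1$ iterations for every sign-anchored matrix. This includes every $A$ with $\rho(|(A-T)^{-1}|)<\frac12$ for some $T\in\Omega$, and in particular every $A$ such that $A-I$ is an $H$-matrix with positive diagonal. Neither the bound $n+1$ nor the constant $\frac12$ can be improved. We leave open whether sign-anchored matrices, or the matrices satisfying \eqref{eq:a}, can be recognized in polynomial time.

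\end{document}
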